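\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Value Function of a Finite-Time Optimal Control Problem Can Be Nowhere $C^1$ in an Open Region, for Every Small Terminal Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we examine a premise of Isaacs' method, that the state space splits into regions where the Value Function is smooth, separated by singular surfaces. We show that the premise can fail in optimal control, and that replacing a point target by a small ball or cube need not restore it. Two examples are constructed, each with nine states and eight inputs. The first is a minimum-time problem for a polynomial control-affine plant with controls in the Euclidean ball. Its Value Function is locally Lipschitz in an open region but is not $C^1$ in any open subset of the region, and the optimal state feedback law is not continuous in any such subset. In the second, the running cost is one plus a norm of the deviation from a line. The same conclusions then hold for all sufficiently small perturbations of the plant, the control set, the norm and the target. In both examples the singular set in the region does not depend on the tolerance.
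\end{abstract}

\section{Introduction}

Isaacs' method \cite{Isaacs} solves the Hamilton--Jacobi--Bellman (HJB) equation by integrating characteristics in retrograde time from the Usable Part (UP) of a terminal manifold. The smooth pieces of the Value Function so obtained are then joined along singular surfaces. Pachter and Weintraub \cite{PW} recommend this procedure for optimal control. They argue that a point target should give way to a tolerance set, after which the method delivers the global solution in state feedback form. They carry this out for the double integrator with a circular and a square target. In this paper we ask whether a tolerance guarantees that there are smooth pieces to be joined.

There is much evidence in favor. Regular time-optimal syntheses exist for normal linear plants \cite{Brunovsky} and for planar analytic single-input plants \cite{Sussmann}. For smooth, strictly convex problems with smooth terminal data, the Value Function is smooth off a closed null set \cite{Fleming,LN}; see \cite{BMN} for generic refinements. A sub-Riemannian distance from a point is smooth on an open dense set \cite{Agrachev}, and this extends to plants with drift, unbounded controls and quadratic control cost \cite{BB}. On the other side, bounded optimal controls may chatter \cite{Fuller,ZB}, even chaotically \cite{HLZ}. The model problems of \cite{Fuller,HLZ}, however, are convex and have unique optimal trajectories. Dense singular sets are known for the distance to a target of class $C^{1,1}$ \cite{Santilli}, where the roughness of the target is the cause.

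We answer the question in the negative. Theorem~\ref{thm:poly} gives a minimum-time problem with polynomial dynamics, a round control set and a round target for which an open region contains no smooth piece at all. Theorem~\ref{thm:open} gives an open set of finite-time problems with this behavior. To our knowledge, no example of either kind was known.

The singularities are created far from the target, near a line to which the state is brought in finite time. Magnifying the approach to this line, as one does in Fuller's problem \cite{ZB}, produces a discounted problem on an infinite horizon. We arrange for the magnified motion to be Smale's solenoid \cite{Smale}, with expansion rate $3/2$ against a discount rate $2$. A deviation of size $a$ then costs about $a^2$ and can earn about $a^{4/3}$. This excludes a dense set of itineraries, and each exclusion forces a break in the optimal flow field.

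Several ideas are borrowed. That prescribed chaotic dynamics can be optimal under discounting goes back to \cite{BM}. The loss of smoothness caused by competing exponential rates is familiar from invariant graphs \cite{KMY}. The propagation of semiconcave functions as minima of classical solutions follows \cite{Bernard}.

The paper is organized as follows. The control problem and the results are stated in Section~\ref{sec:problem}. The magnified problem is solved in Section~\ref{sec:mag}. The polynomial plant is treated in Section~\ref{sec:poly} and the open set of plants in Section~\ref{sec:open}. Conclusions are drawn in Section~\ref{sec:concl}.

\section{Control Problem}\label{sec:problem}

The state is $z=(x,r)\in\R^8\times\R$. The dynamics and the cost are
\begin{equation}\label{eq:problem}
\dot z=f(z)+G(z)u,\quad u\in U\subset\R^8,\qquad J=\int_0^{t_f}\bigl(1+W(x)\bigr)\,dt .
\end{equation}
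Here $f$ and $G$ are smooth, and $t_f$ is the time of arrival at a closed target $\mathscr C$. The set $U$ is compact and convex, with support function $W_U(h)=\max_{u\in U}u\cdot h$. Either $W=0$, which is the minimum-time problem, or $W$ is a norm. The Value Function $V$ is the infimum of $J$ over measurable controls that reach $\mathscr C$. The Hamiltonian is
\[
\mathscr H(z,P)=1+W(x)+P\cdot f(z)-W_U\bigl(-G(z)^{\mathsf T}P\bigr).
\]
In any open set outside $\mathscr C$ where $V$ is locally bounded, dynamic programming shows that $V$ is a viscosity solution of $\mathscr H=0$ \cite[Ch.~V]{BCD}. That is, $\mathscr H\ge0$ on gradients of smooth functions touching the upper semicontinuous envelope of $V$ from above, and $\mathscr H\le0$ on gradients of those touching its lower semicontinuous envelope from below.

A \emph{tolerance set of size} $l\ge0$ is a closed subset of $\{r\le l\}$ that contains the point $(0,l)$. Examples are the origin, the ball of radius $l$ and the cube $[-l,l]^9$, which are the analogues of the targets compared in \cite{PW}.

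We call $V$ \emph{densely singular} in a nonempty open set $O$ if it is finite and locally Lipschitz in $O$, and the following hold in every nonempty open subset of $O$:
\begin{enumerate}
\item The set where $V$ is not differentiable has infinite $8$-dimensional Hausdorff measure.
\item The feedback law $u^*(z)=\arg\min_{u\in U}DV(z)\cdot G(z)u$ is uniquely defined almost everywhere, and does not agree almost everywhere with any continuous function.
\end{enumerate}

\begin{theorem}\label{thm:poly}
There are polynomial maps $L:\R^8\to\R$ and $B:\R^8\to\R^8$, and a nonempty open set $O\subset\R^9$, with the following property. For the plant
\begin{equation}\label{eq:polyplant}
\dot x=u,\qquad \dot r=-1+L(x)+B(x)\cdot u,\qquad |u|\le1,
\end{equation}
and every tolerance set of size $l\in[0,1]$, the minimum-time function $V$ is densely singular in $O$. The restriction of $V+l$ to $O$ is the same for all these targets.
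\end{theorem}

For the second result, let $\mathscr B=\{|x|\le1/10,\ |r|\le1\}$ and consider the nominal plant
\begin{equation}\label{eq:nominal}
\dot x=-Mu,\qquad \dot r=-1-x\cdot u .
\end{equation}
A norm is called smooth if it is $C^\infty$ away from the origin.

\begin{theorem}\label{thm:open}
There are a matrix $M$, smooth norms $W^0,W_U^0$ on $\R^8$, and numbers $\sigma,l_0>0$ with the following property. Let $(f,G)$ be within $\sigma$ of \eqref{eq:nominal} in $C^3(\mathscr B)$. Let $W,W_U$ be smooth norms within $\sigma$ of $W^0,W_U^0$ in $C^2$ on the unit sphere. Then there is a nonempty open set $O$ such that the Value Function of \eqref{eq:problem} is densely singular in $O$ for every closed target within Hausdorff distance $\sigma$ of a tolerance set of size $l\le l_0$. The Value Functions of any two such targets differ by a constant in $O$.
\end{theorem}

\section{The Magnified Problem}\label{sec:mag}

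Both theorems reduce to one statement about a discounted HJB equation, Theorem~\ref{thm:local} below. The letters $c,C$ denote positive constants that depend only on objects already fixed.

\subsection{Flow Field}

Let $T=\frac23\ln2$. Let $D\subset\R^3$ be a standard solid torus with coordinates $\theta\in\R/\Z$ and $\xi_\perp\in\C$, $|\xi_\perp|\le1$. For each integer $k$, the solenoid map
\begin{equation}\label{eq:solenoid}
(\theta,\xi_\perp)\mapsto\bigl(2\theta,\ \tfrac12e^{2\pi i\theta}+\tfrac1{10}e^{2\pi ik\theta}\xi_\perp\bigr)
\end{equation}
embeds $D$ in its interior. The image of the core circle is a $(2,1)$ torus knot, which is unknotted. Choose $k$ so that the framings match. By isotopy extension and the uniqueness of tubular neighborhoods \cite{Hirsch}, \eqref{eq:solenoid} is then the restriction to $D$ of the end of a compactly supported isotopy of $\R^3$. It is therefore the period map of a smooth field $\beta(\psi,\xi)$ that is $T$-periodic in the time $\psi$ and compactly supported in $\xi$.

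Write $\zeta=\xi+i\upsilon\in\C^3=\R^6$; a dot denotes the real inner product. Choose $\mu$ with $2\mu>1+\sup|D_\xi\beta|$, and put
\begin{equation}\label{eq:b}
\Phi=-\upsilon\cdot(\beta+\mu\xi),\qquad
b_\zeta=-\mu\zeta+i\nabla_\zeta\Phi=\beta-i(D_\xi\beta^{\mathsf T}+2\mu)\upsilon .
\end{equation}
The magnified state is $q=(\zeta,\psi,\nu)\in\R^6\times\R\times\R$, and the flow field is $b=(b_\zeta,1,0)$. The objects defined from $b$ below are $T$-periodic in $\psi$ and independent of $\nu$.

Since $\upsilon$ decays exponentially, $b$ has a compact asymptotically stable attractor in $\R^6\times(\R/T\Z)$, the suspended solenoid. Let $E\ge0$ be a smooth Lyapunov function for it, proper on its basin \cite{Wilson}, and let $\Omega_a=\{q:E\le a\}$. Scale $E$ so that $\xi\in\operatorname{int}D$ whenever $q\in\Omega_3$ and $\psi\in T\Z$. We have $b\cdot\nabla E<0$ where $0<E\le3$. Outside $\Omega_3$ we cut off $b_\zeta$ and $\Phi$, so that both have compact support in $\zeta$.

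For $q\in\Omega_3$ and an integer $j\ge\psi/T$, let $\theta_j(q)$ be the angle $\theta$ at which the orbit of $q$ crosses $\psi=jT$. Then $b\cdot\nabla\theta_j=0$ and $\theta_{j+1}=2\theta_j$. Hence the one-form
\[
\alpha=2^{\psi/T-j}\,d\theta_j
\]
does not depend on $j$, and its Lie derivative along $b$ is $\frac32\alpha$. Choose a smooth field $e$ on $\Omega_3$ that has only $\zeta$-components and satisfies $\alpha(e)=1$.

The invariant bundle $\ker\alpha$ is spanned by $b$, $\partial_\nu$ and the invariant bundle $\ker\alpha\cap\{d\psi=d\nu=0\}$. The last is uniformly exponentially contracted, by \eqref{eq:solenoid} and \eqref{eq:b}. Average its Euclidean metric along orbits over a long time, and declare $b$ and $\partial_\nu$ to be orthonormal and orthogonal to it. This gives a smooth norm $|\cdot|_0$ on $\ker\alpha$ that the linearized flow does not increase.

Finally, define a reward on $\Omega_3$ by
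\[
g(q)=g_0(\psi-jT)\,g_1(\theta_j(q)),\qquad (j-1)T<\psi\le jT .
\]
Here $g_0,g_1$ are smooth with values in $[0,1]$, and $g_0\not\equiv0$ has support in $(-T,0)$. We take $g_1(\theta)=0$ if $\operatorname{dist}(\theta,\Z)\le\frac1{16}$, and $g_1(\theta)=1$ if $\operatorname{dist}(\theta,\Z)\ge\frac18$. Cut $g$ off between $\Omega_2$ and $\Omega_3$, and set
\[
F_0(q,p)=b(q)\cdot p-\tfrac12|p_\zeta|^2-\eps g(q).
\]

\begin{theorem}\label{thm:local}
There are $\eps,\eta_0>0$ with the following property. Let $0<\gamma\le1$. Let $F(s,q,p)$ be smooth for $s\ge0$, $q\in\Omega_2$, $|\nu|\le2$, $|p|\le2$, and satisfy there
\begin{equation}\label{eq:hyp}
\|F(s,\cdot,\cdot)-F_0\|_{C^2}\le\eta_0,\qquad |F_{p_\nu}|\le\tfrac12\gamma e^{-\gamma s}.
\end{equation}
Put $\mathscr D_a=\{(s,q):E<a,\ \nu^2+e^{-\gamma s}<a\}$. Suppose that $|v|\le5\eps$ in $\mathscr D_1$, and that $v$ is a possibly discontinuous viscosity solution there of
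\begin{equation}\label{eq:HJ}
v_s-2v+F(s,q,v_q)=0,
\end{equation}
at least for test functions whose gradient has norm at most $1$. Then in $\mathscr D_{1/2}$ the function $v$ is locally Lipschitz and is determined by $F$. In every nonempty open subset of $\mathscr D_{1/2}$, the set where $v$ is not differentiable has infinite $8$-dimensional measure, and $F_p(s,q,v_q)$ does not agree almost everywhere with a continuous function.
\end{theorem}

\begin{remark}\label{rem:implicit}
In the applications the equation has the form $K(s,q,p_0,p)=0$, with $p_0=v_s-2v$ and $p=v_q$. Suppose that, uniformly in $s$, $K$ is sufficiently $C^2$-close to $p_0+F_0$ on the domain above, for $|p_0|\le2+\sup|F_0|$. By the implicit function theorem, $K$ has the sign of $p_0+F$ for a function $F$ that satisfies the first bound in \eqref{eq:hyp}. Moreover $|F_{p_\nu}|\le2\sup_{p_0}|K_{p_\nu}|$.
\end{remark}

For the proof, multiply $F-F_0$ by a fixed cutoff equal to $1$ near $\Omega_1\cap\{|\nu|\le1\}$. We may then assume that $F=F_0+R$ for all $q\in\R^8$, where $R$ and its first two derivatives in $(q,p)$ have norm at most $\eta=C\eta_0$. Constants will be chosen in the order
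\[
K_0,\quad d_0,\quad\Lambda,\quad h,\quad\eps,\quad m,\quad\eta,
\]
with $K_0$ and $\Lambda$ large and the others small. We write $\kappa=4\sqrt{\Lambda\eps}$. Thus $\eta\le\eps\le\kappa$, and $\kappa$ is as small as needed in terms of $K_0,d_0,\Lambda,h$.

\subsection{Characteristics}

The characteristic equations of \eqref{eq:HJ} are
\begin{equation}\label{eq:char}
q'=F_p,\qquad p'=2p-F_q,\qquad v'=2v-\mathscr L,
\end{equation}
where
\[
\mathscr L=F-p\cdot F_p=\tfrac12|p_\zeta|^2-\eps g+R-p\cdot R_p .
\]
When $|p|\le\kappa$ we have $q'=b+O(\kappa)$, so $q$ cannot leave $\Omega_1$. A characteristic on an interval from $s$ to $S\le\infty$ is \emph{confined} if $q\in\Omega_1$ and $|p|\le\kappa$ throughout, and $p(S)=0$ in case $S<\infty$.

Consider a confined characteristic with $S=\infty$ that starts at $\psi<JT$. For $j\ge J$, let $\vartheta_j$ be its angle when it crosses $\psi=jT$. Then $\vartheta_{j+1}=2\vartheta_j+e_j$ with real numbers $e_j=O(\kappa)$. Define
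\begin{equation}\label{eq:label}
\Theta_j=\vartheta_j+\sum_{i\ge j}2^{j-i-1}e_i\in\R/\Z,\qquad\text{so that}\quad
\Theta_{j+1}=2\Theta_j,\quad\Theta_j=\vartheta_j+O(\kappa).
\end{equation}
We call $\Theta_J$ the \emph{label} of the characteristic. The series converges uniformly. Hence, among confined characteristics, the label depends continuously on the initial values of $q$ and $p$.

\begin{lemma}\label{lem:cones}
There is a constant $C_1$, depending only on $K_0$, such that the following hold.
\begin{enumerate}
\item[(a)] If two confined characteristics on the same interval start at the same point $q$, then their initial costates satisfy $|\Delta p|\le C_1|\Delta p_\zeta|$.
\item[(b)] Let $q_0\in\operatorname{int}\Omega_1$, and choose $J$ with $0<JT-\psi(q_0)\le T$. Two confined characteristics on $[s,\infty)$ have different labels if they start sufficiently near $q_0$ at points whose difference is a nonzero multiple of $e(q_0)$.
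\end{enumerate}
\end{lemma}

\begin{proof}
Measure the difference $(\Delta q,\Delta p)$ of the two characteristics, at the base point of the first, by
\begin{gather*}
d_1=K_0|\alpha(\Delta q)|,\qquad d_2=|\Delta q-\alpha(\Delta q)e|_0,\\
d_3=K_0^2|\Delta p\cdot e|,\qquad d_4=K_0^3\bigl|\Delta p|_{\ker\alpha}\bigr|_0,\qquad d=d_1+d_2+d_3+d_4 .
\end{gather*}
The norm in $d_4$ is the dual norm. For $p=0$, $\eps=0$ and $R=0$, the linearization of \eqref{eq:char} is
\[
\Delta q'=Db\,\Delta q-(\Delta p_\zeta,0,0),\qquad\Delta p'=(2-Db^{\mathsf T})\Delta p .
\]
This system is triangular in the order $d_4,d_3,d_1,d_2$: each component is driven only by itself and by earlier ones. The weights make the off-diagonal terms $O(d/K_0)$. For actual differences there is a further error of at most $C(K_0)(d+\kappa)d$. Choose $K_0$ large and then $d_0$ and $\kappa$ small. Almost everywhere while $d\le d_0$,
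\begin{equation}\label{eq:rates}
|d_1'-\tfrac32d_1|\le\tfrac d{100},\qquad d_2'\le\tfrac d{100},\qquad
|d_3'-\tfrac12d_3|\le\tfrac d{100},\qquad d_4'\ge2d_4-\tfrac d{100}.
\end{equation}
Confinement gives $d_3+d_4\le C(K_0)\kappa\le d_0/4$ at all times.

(a) Put $X=d_4-d_1-d_2-d_3$. While $X>0$ we have $d\le2d_4<d_0$, and \eqref{eq:rates} gives $X'\ge X/4$. If $X>0$ initially, this contradicts $\Delta p(S)=0$ when $S<\infty$, and it contradicts boundedness when $S=\infty$. Hence $d_4\le d_3$ initially. Since $e$ has only $\zeta$-components, (a) follows.

(b) Put $X=d_1+d_3+d_4-d_2$. Initially $X>0$ and $d<d_0$. By \eqref{eq:rates}, $X'\ge X/4$ until $d$ reaches $d_0$, which must therefore happen. At that time $d_1\ge d_0/4$ and $|\Delta q|\le Cd_0$. Choose $j$ with $2T\le jT-\psi<3T$ on the first characteristic; then $j\ge J$. The two values of $\theta_j$ differ by
\[
2^{j-\psi/T}\alpha(\Delta q)+O(d_0^2).
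\]
For small $d_0$, the modulus of this number is between $d_0/(8K_0)$ and $1/4$. Each value of $\theta_j$ is within $O(\kappa)$ of the corresponding $\Theta_j$. Thus the two values of $\Theta_j=2^{j-J}\Theta_J$ differ, and so do the labels.
\end{proof}

The next lemma is where the expansion outweighs the discount.

\begin{lemma}\label{lem:gain}
Given $\eps>0$, there are $m,\tau_0>0$ such that from each point of $\Omega_1$ there is a path $q'=b(q)+a(\tau)e(q)$ in $\Omega_1$, with $a$ piecewise constant, for which
\[
\int_0^{S}e^{-2\tau}\bigl(\tfrac12|a\,e(q)|^2-\eps g(q)\bigr)\,d\tau\le-2m\qquad\text{for all }S\ge\tau_0 .
\]
\end{lemma}

\begin{proof}
Compare the free orbit with the path that uses a small constant $a>0$ on $[0,T]$ and no control afterward. Both stay in $\Omega_1$, and both have $\psi=\psi_0+\tau$. After time $T$, their values of $\theta_j$ differ by
\[
a\,2^{j-\psi_0/T}\int_0^T2^{-\tau/T}d\tau .
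\]
Choose $j$ so that this number lies in $[\frac14,\frac12)$. For small $a$, both paths are free when $(j-1)T\le\psi\le jT$, and one of them has $g_1(\theta_j)=1$. Since $e^{2T}=2^{4/3}$, that path earns at least
\[
c\,\eps\, e^{-2(jT-\psi_0)}\ge c'\eps a^{4/3}.
\]
Its control cost is at most $Ca^2$. Fix $a$ so small that the gain is at least twice this bound. The constants, and the bound on $jT-\psi_0$, are uniform in the initial point.
\end{proof}

\subsection{Isaacs' Method}

We now solve \eqref{eq:HJ} in retrograde fashion from a distant time $S$, in stages of length $h$. We write $D^+$ for the superdifferential. The superdifferential of the minimum of a compact smooth family of functions is the convex hull of the gradients of the minimizing members \cite[Sect.~3.4]{CS}.

\begin{lemma}\label{lem:retro}
For each positive multiple $S$ of $h$ there is a continuous function $w^S$ on $[0,S]\times\R^8$, with $w^S(S,\cdot)=0$, that has the following properties.
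\begin{enumerate}
\item[(i)] $|w^S|\le\eps$, and $w^S(s,q)-\frac\Lambda2|q|^2$ is concave in $q$.
\item[(ii)] On each stage $jh\le s<(j+1)h$, $w^S$ is locally the minimum of a compact family of smooth solutions of \eqref{eq:HJ}. The $q$-gradients of the minimizing members are called \emph{active}.
\item[(iii)] If $q\in\Omega_1$, each active costate at $(s,q)$ starts a confined characteristic on $[s,S]$. Along it, at every multiple $s_1\in[s,S]$ of $h$,
\begin{equation}\label{eq:calib}
w^S(s_1,q(s_1))=\int_{s_1}^Se^{-2(\tau-s_1)}\mathscr L\,d\tau .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
At time $S$, declare $p=0$ to be active. Suppose that $w=w^S$ has been constructed down to a multiple $s>0$ of $h$.

\emph{Smooth pieces.} For $y\in\R^8$, let $\varphi(\tau,q;y)$ be the classical solution of \eqref{eq:HJ} with $\varphi(s,q;y)=\frac\Lambda2|q-y|^2$. If $h$ is small in terms of $\Lambda$, the method of characteristics defines $\varphi$ for $s-h\le\tau\le s$ and $|q-y|\le1/\Lambda$. There $|\varphi_q|<2$, and the Hessian $Q=\varphi_{qq}$ equals $\Lambda I+O(h)$. Along characteristics,
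\[
Q'=2Q-F_{qq}-F_{qp}Q-QF_{pq}-QF_{pp}Q .
\]
Only the $\zeta$-components of $b$ are nonconstant. So at $Q=\Lambda I$, for a unit vector $n$,
\[
n\cdot Q'n\ \ge\ 2\Lambda-C-2C\Lambda|n_\zeta|+\Lambda^2|n_\zeta|^2-\eta(1+\Lambda)^2\ \ge\ \Lambda ,
\]
provided $\Lambda\ge C+C^2+1$ and $\eta(1+\Lambda)^2\le1$. For small $h$, it follows that $Q'>0$ and hence $Q\le\Lambda I$ throughout the stage.

\emph{Their minimum.} Put $c(y)=\max_q\,[w(s,q)-\frac\Lambda2|q-y|^2]$, so that $|c(y)|\le\eps$. Define
\begin{equation}\label{eq:step}
w(\tau,q)=\min_{|y-q|\le1/\Lambda}\bigl[e^{-2(s-\tau)}c(y)+\varphi(\tau,q;y)\bigr].
\end{equation}
If $p\in D^+_qw(s,q)$, property (i) gives $-\eps\le w(s,q-p/\Lambda)\le\eps-|p|^2/(2\Lambda)$. Thus
\begin{equation}\label{eq:lip}
|p|\le\kappa/2 .
\end{equation}
Taking $y=q-p/\Lambda$ shows that \eqref{eq:step} reproduces $w(s,\cdot)$ at $\tau=s$. Comparison with $y=q$ shows that every minimizer satisfies $|y-q|\le1/(2\Lambda)$, when $h$ and $\eps$ are small. This proves (ii) and the concavity in (i).

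Let $y$ be a minimizer at $(\tau,q)$, with $\tau<s$. Let $\bar q$ and $\bar p=\Lambda(\bar q-y)$ be the values at time $s$ of the characteristic of $\varphi(\cdot,\cdot;y)$ through $(\tau,q)$. Differentiating the terminal data in $y$ gives $\varphi_y=-e^{-2(s-\tau)}\bar p$. The function $k(q)=\frac\Lambda2|q|^2-w(s,q)$ is convex, and $c(y)=k^*(\Lambda y)-\frac\Lambda2|y|^2$, where $k^*$ is its conjugate. The first-order condition in \eqref{eq:step} is therefore $\bar q\in\partial k^*(\Lambda y)$. Equivalently,
\[
\bar p\in D_q^+w(s,\bar q),\qquad c(y)=w(s,\bar q)-\tfrac\Lambda2|\bar q-y|^2 .
\]
Consequently
\begin{equation}\label{eq:onestep}
w(\tau,q)=e^{-2(s-\tau)}w(s,\bar q)+\int_\tau^se^{-2(\tau'-\tau)}\mathscr L\,d\tau' .
\end{equation}
By \eqref{eq:lip} and \eqref{eq:char}, $|p|\le\kappa$ along this arc.

Since $\mathscr L\ge-2\eps$, \eqref{eq:onestep} gives $w\ge-\eps$. For the upper bound, choose $y$ so that the characteristic with terminal data $(y,0)$ passes through $q$ at time $\tau$. This is possible because the retrograde map is $C^1$-close to the identity. On that characteristic $p=O(h\eps)$ and $\mathscr L\le2\eps$, so $w\le\eps$. This completes (i).

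\emph{Minimizing arcs do not end at corners.} Let $q\in\Omega_1$, so that $\bar q\in\Omega_1$. We claim that $D^+_qw(s,\bar q)=\{\bar p\}$. Suppose not. This set is the convex hull of the active costates $p_i$, and Lemma~\ref{lem:cones}(a) applies to their differences. For any convex combination $\hat p=\sum\lambda_ip_i$,
\begin{equation}\label{eq:var}
\sum_i\lambda_i|p_i-\hat p|^2=\tfrac12\sum_{i,j}\lambda_i\lambda_j|p_i-p_j|^2\le C_1^2\sum_i\lambda_i|(p_i-\hat p)_\zeta|^2 .
\end{equation}
Hence there is $\Delta p\neq0$ with $\bar p+\Delta p$ active and $|\Delta p|\le C_1|\Delta p_\zeta|$. Indeed, if $\bar p$ is active we use any other active costate, and otherwise we use \eqref{eq:var} with $\hat p=\bar p$.

For $0\le t\le1$, let $y_t=y-t\Delta p/\Lambda$. Since $\bar p+t\Delta p\in D_q^+w(s,\bar q)$, we have $c(y_t)=w(s,\bar q)-\frac\Lambda2|\bar q-y_t|^2$. Let $\bar q_t$ be the endpoint of the characteristic of $\varphi(\cdot,\cdot;y_t)$ through $(\tau,q)$. The function
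\[
I(t)=c(y_t)+e^{2(s-\tau)}\varphi(\tau,q;y_t)
\]
then has derivative $I'(t)=(\bar q_t-\bar q)\cdot\Delta p$. The variation of the characteristic with respect to $t$ satisfies $\delta q(\tau)=0$ and $\delta p(s)=\Lambda\,\delta q(s)+\Delta p$. The linearized equations give
\[
\delta q(s)=\int_\tau^sF_{pp}\,\Delta p\,d\tau'+O\bigl((s-\tau)^2\bigr)|\Delta p| .
\]
Thus $I'(0)=0$ and
\[
I''(0)\le(s-\tau)\bigl[-|\Delta p_\zeta|^2+(\eta+Ch)|\Delta p|^2\bigr]<0 .
\]
This contradicts the minimality of $y$, and the claim follows.

So $\bar p$ is active at $(s,\bar q)$. By the induction hypothesis, the arc continues as a confined characteristic up to time $S$. Together with \eqref{eq:onestep}, this proves (iii).
\end{proof}

\begin{lemma}\label{lem:compare}
Under the hypotheses of Theorem~\ref{thm:local}, $|v-w^S|\le6\eps e^{-2(S-s)}$ in $\mathscr D_{1/2}\cap\{s\le S\}$.
\end{lemma}

\begin{proof}
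We first check that $w^S$ is a viscosity solution over $\operatorname{int}\Omega_1$. Inside a stage, a test function touching from below has the gradient of a minimizing smooth solution. A test function touching from above has a convex combination of such gradients. In that case \eqref{eq:var} gives the required inequality,
\[
F(s,q,\hat p)-\sum_i\lambda_iF(s,q,p_i)\ge\tfrac12\sum_i\lambda_i\bigl(|(p_i-\hat p)_\zeta|^2-\eta|p_i-\hat p|^2\bigr)\ge0 .
\]
Both inequalities extend to the initial time $jh$ of a stage, by the usual penalization with a small multiple of $1/(s-jh)$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. Put
\[
\Psi=7\eps\bigl[\chi(E)+\chi(\nu^2+e^{-\gamma s})\bigr].
\]
In $\mathscr D_1$ we have $\Psi_s+F_p\cdot\Psi_q\le0$ whenever $|p|\le C\kappa$. For the first term of $\Psi$ this follows from $b\cdot\nabla E<0$, and for the second from \eqref{eq:hyp}. Hence $w^S\pm(\Psi+6\eps e^{-2(S-s)})$ are a supersolution and a subsolution. They enclose both envelopes of $v$ on the lateral boundary of $\mathscr D_1$ and at $s=S$.

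We apply the comparison argument by doubling of variables \cite[Ch.~II]{BCD}. Since $\psi$ is unbounded, we add to $\Psi$ a multiple of $\sqrt{1+\psi^2}$ and let the multiple tend to zero at the end. The two barriers have Lipschitz constant $O(\kappa)$, so only test functions with gradient of norm less than $1$ occur. It follows that the barriers enclose $v$. Finally, $\Psi=0$ in $\mathscr D_{1/2}$.
\end{proof}

\subsection{Singular Surfaces}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemma~\ref{lem:compare}, $w^S\to v$ locally uniformly in $\mathscr D_{1/2}$. So $v$ is determined by $F$, is locally Lipschitz with constant $O(\kappa)$, and is semiconcave in $q$.

Suppose that $v(s,\cdot)$ is differentiable at $q$. By uniform semiconcavity, active costates of $w^S$ at $(s,q)$ converge to $v_q(s,q)$. Hence $v_q(s,q)$ starts a confined characteristic on $[s,\infty)$. We claim that \emph{its label is not a dyadic rational}.

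Along a path as in Lemma~\ref{lem:gain}, property (ii) gives, for almost every $\tau$ and any active $p$,
\[
\frac{dw^S}{d\tau}=2w^S-F+p\cdot(b+ae)\ge2w^S-\tfrac12|ae|^2+\eps g-\eta .
\]
Take $\eta\le m/4$. Integration yields $w^S\le-m$ on $[0,S-\tau_0]\times\Omega_1$. Now use \eqref{eq:calib} and $\mathscr L\ge-\eps g-3\eta$, and let $S\to\infty$. Along the limiting characteristic we obtain
\[
\eps\int_{s_1}^\infty e^{-2(\tau-s_1)}g(q(\tau))\,d\tau\ge m/2
\]
for every multiple $s_1\ge s$ of $h$. If the label were dyadic, \eqref{eq:label} would give $\vartheta_j=O(\kappa)$ for all large $j$. Then $g(q(\tau))$ would vanish for all large $\tau$, a contradiction. This proves the claim.

Fix $(s_0,q_0)\in\mathscr D_{1/2}$. Consider any nondegenerate segment sufficiently near this point, with $s$ constant and direction $e(q_0)$. Suppose that $v(s,\cdot)$ is differentiable at every point of the segment. By semiconcavity, $v_q$ is continuous along the segment, and therefore so is the label. A continuous map from a segment to $\R/\Z$ that omits the dyadic rationals is constant. This contradicts Lemma~\ref{lem:cones}(b).

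Thus, in a small ball about $(s_0,q_0)$, every line with direction $e(q_0)$ contains infinitely many points of nondifferentiability. By Eilenberg's inequality \cite[2.10.25]{Federer}, these points have infinite $8$-dimensional measure.

Suppose finally that $F_p(s,q,v_q)$ agrees almost everywhere with a continuous function in some open set. Let $p,\tilde p$ be two limits of $v_q$ at a point of that set, taken along the full-measure set of agreement. Both start confined characteristics, and $F_p(p)=F_p(\tilde p)$. With $\Delta p=p-\tilde p$,
\[
0=\bigl(F_p(p)-F_p(\tilde p)\bigr)\cdot\Delta p\le-|\Delta p_\zeta|^2+\eta|\Delta p|^2 .
\]
Lemma~\ref{lem:cones}(a) forces $\Delta p=0$. So $v_q$ has a continuous extension, and each $v(s,\cdot)$ is $C^1$ in the open set. We have just shown this to be impossible.
\end{proof}

\section{Polynomial Plant}\label{sec:poly}

In this section we prove Theorem~\ref{thm:poly}. Fix $\eps$ and $\eta_0$ from Theorem~\ref{thm:local}.

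\subsection{Dynamics}

Let $\omega=2\pi/T$, and write $\zeta=(\zeta_1,\dots,\zeta_6)$ in real coordinates. For large $R_0$, the map
\[
Y(\zeta,\psi)=\bigl((R_0+\zeta_6)e^{i\omega\psi},\ \zeta_1,\dots,\zeta_5\bigr)\in\R^7
\]
embeds $\Omega_3$, taken modulo $T$ in $\psi$ and with $\nu$ omitted. In these coordinates the Euclidean norm of a covector is given by
\[
|p_Y|^2=|p_\zeta|^2+\frac{p_\psi^2}{\omega^2(R_0+\zeta_6)^2}.
\]
Fix $R_0$ large. By polynomial approximation in $C^2$, choose a polynomial field $\hat b$ on $\R^7$ close to the image of $b$ on $Y(\Omega_2)$. Choose also a polynomial $\hat g$ that is a square and is close to $2-g$ there. Then
\begin{equation}\label{eq:Fhat}
\hat F=\hat b\cdot p_Y-\tfrac12|p_Y|^2+\eps\hat g-2\eps
\end{equation}
is as close to $F_0$ in $C^2$ as we wish, and orbits of $\hat b$ do not leave $Y(\Omega_1)$.

Let $N$ be an even integer larger than $2$, $2\deg\hat b$ and $\deg\hat g$. Put $\gamma=2/(N+1)$ and $Z(Y)=Y-\hat b(Y)/\gamma$. Write $x=(x_0,x_1)\in\R\times\R^7$. For small $\delta>0$, substitute $Y=x_1/(\delta x_0)$ in
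\[
B(x)=x_0^N\bigl(1,\ \delta Z(Y)\bigr),\qquad
L(x)=x_0^N\Bigl(1+\tfrac12\delta^2|Z(Y)|^2+\frac{\delta^2}{\gamma^2}\,\eps\,\hat g(Y)\Bigr).
\]
By the choice of $N$, these are polynomials in $x$. Since $\sqrt{1+a}\le1+a/2$ and $\hat g\ge0$, we have $L\ge|B|$ on all of $\R^8$.

\subsection{Value Function}

Every trajectory of \eqref{eq:polyplant} has $\dot r\ge-1$. Therefore $V\ge r-l$.

For an upper bound, let $r\ge2$, let $x_0>0$ be small, and let $Y\in Y(\Omega_1)$. Apply $u=-B/|B|$. In the time $s=-\gamma^{-1}\ln x_0$ this gives $dY/ds=\hat b(Y)$, so $Y$ stays in $Y(\Omega_1)$. Also $\dot x_0=-1+O(\delta^2)$, so $x$ reaches $0$ in finite time. Then apply $u=0$, which leads to $(0,l)\in\mathscr C$. The total time exceeds $r-l$ by $\int(L-|B|)\,dt$, and along the path $L-|B|=x_0^N(\delta^2\gamma^{-2}\eps\hat g+O(\delta^4))$. For small $\delta$ we obtain
\begin{equation}\label{eq:polybound}
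0\le V-(r-l)\le2\eps\,\frac{\delta^2}{\gamma}\,x_0^{N+1}.
\end{equation}

For small $\rho>0$, introduce the variables
\[
x_0=\rho e^{-\gamma s},\qquad x_1=\delta x_0Y(\zeta,\psi),\qquad r=3+\nu,\qquad
V=r-l+\frac{\delta^2}{\gamma}x_0^{N+1}(v+\eps).
\]
The map $(s,q)\mapsto z$ is a local diffeomorphism. By \eqref{eq:polybound}, $|v|\le\eps$ in $\mathscr D_1$. With $p_0=v_s-2v$, gradients of test functions transform as
\[
V_x=\frac{x_0^N}{\gamma}\Bigl(-\delta^2\Bigl[\frac{p_0-2\eps}{\gamma}+Y\cdot p_Y\Bigr],\ \delta p_Y\Bigr),\qquad
V_r=1+\frac{\delta^2}{\gamma}x_0^{N+1}p_\nu .
\]
The Hamiltonian is $\mathscr H=1-V_r+V_rL-|V_x+V_rB|$. Expanding the norm gives
\[
K:=\frac{\gamma^2}{\delta^2x_0^N}\,\mathscr H=p_0+\hat F+O(\delta^2)+O(x_0),\qquad K_{p_\nu}=O(x_0).
\]
The first expansion holds in $C^2$ with respect to $(q,p_0,p)$, uniformly in $s$. Choose $\delta$ small and then $\rho$ small. By Remark~\ref{rem:implicit}, the hypotheses of Theorem~\ref{thm:local} hold, with an $F$ that does not depend on the target.

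Let $O$ be the image of $\mathscr D_{1/2}$. At a point of $O$ where $V$ is differentiable, $V_x+V_rB\ne0$, so $u^*$ is unique. The velocity $f+Gu^*=\mathscr H_P$, expressed in the coordinates $(s,q)$, is a multiple of $(1,F_p)$ by a factor that is locally bounded away from zero. If $u^*$ agreed almost everywhere with a continuous function in an open set, so would $F_p(s,q,v_q)$. All assertions of Theorem~\ref{thm:poly} now follow from Theorem~\ref{thm:local}. \qed

\section{Open Set of Plants}\label{sec:open}

The construction above uses polynomials that vanish to high order, a feature that a perturbation can destroy. To prove Theorem~\ref{thm:open}, we place the solenoid in the shapes of the two norms instead. Only first-order information about the plant then matters.

\subsection{Control Set and Running Cost}

Write $x=(x_0,x_1)\in\C\times\C^3$. Now let $\omega=\pi/T$, let $n$ be a large odd multiple of $\omega$, and let $\delta>0$ be small in terms of $n$. Set
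\[
M(x_0,x_1)=\bigl((1-i\omega)x_0,\ m_1x_1\bigr),\qquad m_1=1+\mu-in,\qquad
\lambda=\delta^2/n^2,\qquad k=8\eps\lambda .
\]
Then $x\cdot Mx\ge|x|^2$. For $x_0\ne0$, use the rotating coordinates
\begin{equation}\label{eq:rot}
x_0=\varrho\,e^{i\omega\psi},\qquad x_1=\delta\varrho\,e^{in\psi}\zeta ,\qquad\varrho>0 .
\end{equation}
Define
\[
W^0(x)=|x|+\frac{\delta^2}{n}\,\varrho\,\Phi(\psi,\zeta),\qquad W_U^0(x)=W^0(x)+\eps\lambda\varrho\,g(\psi,\zeta).
\]
The corrections vanish for large $|\zeta|$, so both functions are smooth away from the origin. They are even, because $x\mapsto-x$ acts as $(\psi,\zeta)\mapsto(\psi+T,\zeta)$. On the unit sphere they differ from $|x|$ by $O(\delta/n+\delta^2)$ in $C^1$, and by $O(1/n+\delta+n\delta^2)$ in $C^2$. Hence they are norms.

For $\delta$ small and then $\sigma$ small, the norms $W,W_U$ of Theorem~\ref{thm:open} satisfy
\begin{equation}\label{eq:norms}
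\begin{gathered}
|W(x)-W_U(x)|\le\tfrac k4|x|,\qquad\nabla W_U(x)\cdot M^{\mathsf T}x\ge\tfrac34|x|,\\
W(x)-W_U(x-kM^{\mathsf T}x)\ge\tfrac k4|x| .
\end{gathered}
\end{equation}
The third inequality follows from the first two by Taylor's formula, since $k|M|^2=O(\delta^2)$. Also, $U$ lies between the balls of radii $\frac12$ and $2$ about the origin.

We next magnify the nominal Hamiltonian. Let $\varrho=\rho e^{-s}$ and $X=\lambda\varrho^2v$. With $p_0=v_s-2v$,
\[
X_{x_0}=\lambda\varrho e^{i\omega\psi}\Bigl[-p_0-\zeta\cdot p_\zeta+\frac i\omega\bigl(p_\psi-n\,(i\zeta)\cdot p_\zeta\bigr)\Bigr],\qquad
X_{x_1}=\frac{\delta\varrho}{n^2}e^{in\psi}p_\zeta .
\]
The point $\tilde x=x+M^{\mathsf T}X_x$ therefore has the coordinates
\begin{gather*}
\tilde\varrho/\varrho=1-\lambda\bigl(p_0+\zeta\cdot p_\zeta+p_\psi-n\,(i\zeta)\cdot p_\zeta\bigr)+O(\delta^4),\\
\tilde\psi=\psi+O(\delta^2),\qquad\tilde\zeta=\zeta_*+O(\delta^2),\qquad\text{where }\zeta_*=\zeta+\overline{m_1}\,p_\zeta/n^2 .
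\end{gather*}
Since $|x|=\varrho(1+\frac12\delta^2|\zeta|^2+O(\delta^4))$, letting $\delta\to0$ gives
\begin{equation}\label{eq:limit}
\frac{W^0(x)-W_U^0(\tilde x)}{\lambda\varrho}\ \to\
p_0+p_\psi-\mu\zeta\cdot p_\zeta-\frac{|m_1|^2}{2n^2}|p_\zeta|^2
+n\bigl[\Phi(\psi,\zeta)-\Phi(\psi,\zeta_*)\bigr]-\eps g(\psi,\zeta_*).
\end{equation}
As $n\to\infty$ we have $\overline{m_1}/n\to i$, so the term containing $\Phi$ tends to $(i\nabla_\zeta\Phi)\cdot p_\zeta$. By \eqref{eq:b}, the right side of \eqref{eq:limit} tends to $p_0+F_0$. Both limits hold in $C^2$ on the domain of Remark~\ref{rem:implicit}, and the left side does not depend on $s$.

Fix $n$, and then $\delta$, so that the left side of \eqref{eq:limit} is within half the distance from $p_0+F_0$ that Remark~\ref{rem:implicit} requires. From now on, $o(1)$ denotes a quantity that tends to zero with $\sigma$, uniformly over the data allowed in Theorem~\ref{thm:open}.

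\subsection{Optimal Trajectories}

On the line $x=0$, the nine linear equations $1+P\cdot f=0$ and $G^{\mathsf T}P=0$ have a unique solution $P=(p_*(r),\pi_*(r))$. It equals $(0,1)+o(1)$ in $C^3$. Put
\[
A(x,r)=\int_0^r\pi_*+p_*(r)\cdot x=r+o(1).
\]
The expressions $1+P\cdot f$ and $G^{\mathsf T}P$ are affine in $P$, and they vanish when $x=0$ and $P=DA$. By Taylor's formula, for $P=DA+(X_x,X_r)$,
\begin{equation}\label{eq:normal}
1+P\cdot f=-X_r+\mathscr E_0,\qquad-G^{\mathsf T}P=x+M^{\mathsf T}X_x+X_rx+\mathscr E_1 .
\end{equation}
Each $\mathscr E_i$ is linear in $(x,X_x,X_r)$, with coefficients that depend on $z$ and are $o(1)$ in $C^2(\mathscr B)$.

Along any trajectory in $\mathscr B$ we have $-2\le\dot r\le-\frac12$ and $\dot x=-Mu+o(1)$. From \eqref{eq:normal} and \eqref{eq:norms},
\begin{align}
1+W(x)+\frac{dA}{dt}&=W(x)-x\cdot u+o(1)|x|,\label{eq:excess}\\
1+W(x)+\frac{d}{dt}\Bigl(A-\frac k2|x|^2\Bigr)&=W(x)-u\cdot(x-kM^{\mathsf T}x)+o(1)|x|\ \ge\ \frac k8|x| .\label{eq:coercive}
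\end{align}
Since $M$ is invertible, there is $\gamma_0>0$ such that every path $x(r)$ in $\mathscr B$ with $|dx/dr|\le\gamma_0$ is a trajectory. Indeed, the required control solves a nonsingular linear system and has $|u|\le\frac12$.

Choose $r_1>0$ so that no trajectory from $\{|x|\le r_1,\ 0\le r\le5r_1\}$ leaves $\mathscr B$ within time $6r_1$. Let $l_0=r_1/2$ and $z_c=(0,2r_1)$. The next lemma shows that $z_c$ acts as a point target, whichever tolerance is specified.

\begin{lemma}\label{lem:point}
If $\rho$ and $\sigma$ are small, every optimal trajectory from $\{|x|\le2\rho,\ 3r_1\le r\le5r_1\}$ passes through $z_c$. On this set, the function $X=V-A-V(z_c)+A(z_c)$ satisfies $|X|\le\frac k2|x|^2$.
\end{lemma}

\begin{proof}
The motion $\dot x=-(1-k/20)M\nabla W_U(x)$ is admissible, because it requires the control $u=(1-k/20)\nabla W_U(x)+o(1)\in U$. By \eqref{eq:norms}, $|x|$ then decreases at rate at least $\frac12$, and the right side of \eqref{eq:excess} is at most $\frac k2|x|$. After reaching the line $x=0$, follow it to $z_c$; on the line the right side of \eqref{eq:excess} vanishes. This gives $X\le\frac k2|x|^2$.

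Continue from $z_c$ along a straight path to a target point within $\sigma$ of $(0,l)$. We obtain $V\le r-l+C\rho^2+o(1)$. Minimizing trajectories thus last less than $6r_1$ and stay in $\mathscr B$. An optimal one exists by Filippov's theorem. At its endpoint $A\le l+o(1)$, so integration of \eqref{eq:coercive} gives
\begin{equation}\label{eq:small}
\int|x|\,dt\le C\rho^2+o(1).
\end{equation}

Parameterize an optimal trajectory by $r$. For $0\le a\le r_1$, put
\[
I(a)=\int_{2r_1-a}^{2r_1+a}|x(r)|\,dr,\qquad\text{so that}\quad I'(a)=|x(2r_1+a)|+|x(2r_1-a)| .
\]
We claim that $I\le C(I')^2$. If $2a\gamma_0<I'(a)$, this follows from the Lipschitz bound on $x(r)$. Otherwise, replace this part of the trajectory by a path that goes to the line $x=0$ with slope $\gamma_0$, follows the line, and returns with slope $\gamma_0$. The integral of \eqref{eq:excess} over the new path is at most $CI'(a)^2$. The two paths have the same endpoints, so by optimality the same bound holds for the original path. Now \eqref{eq:coercive} proves the claim.

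If $I(r_1/2)>0$, then $(\sqrt I)'\ge c$ on $[r_1/2,r_1]$, and so $I(r_1)\ge c^2r_1^2/4$. This contradicts \eqref{eq:small} for small $\rho$ and $\sigma$. Hence $I(r_1/2)=0$, and the trajectory passes through $z_c$. Its cost up to that point is $V(z)-V(z_c)$. Integrating \eqref{eq:coercive} up to $z_c$ gives $X\ge-\frac k2|x|^2$.
\end{proof}

\subsection{Value Function}

Use the coordinates \eqref{eq:rot} with
\[
\varrho=\rho e^{-s},\qquad r=r_1(4+\nu/2),\qquad X=\lambda\varrho^2v .
\]
By Lemma~\ref{lem:point}, $|v|\le4\eps|x|^2/\varrho^2\le5\eps$ in $\mathscr D_1$. By \eqref{eq:normal}, the HJB equation is $K=0$, where
\[
K=\frac{1}{\lambda\varrho}\Bigl[W(x)-W_U\bigl(x+M^{\mathsf T}X_x+X_rx+\mathscr E_1\bigr)-X_r+\mathscr E_0\Bigr].
\]
The quotients $x/\varrho$ and $X_x/\varrho$ are smooth functions of $(q,p_0,p)$ that are periodic in $\psi$ and independent of $s$ and $p_\nu$. Moreover $X_r/\varrho=2\lambda\varrho\,p_\nu/r_1$. The norms are homogeneous, and after division by $\varrho$ their arguments stay away from zero. So, uniformly in $s\ge0$, $K$ differs from the left side of \eqref{eq:limit} by $O(\rho)+o(1)$ in $C^2$. Also $|K_{p_\nu}|\le C\rho e^{-s}$.

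For small $\rho$ and $\sigma$, Remark~\ref{rem:implicit} and Theorem~\ref{thm:local} apply with $\gamma=1$. Let $O$ be the image of $\mathscr D_{1/2}$. The function $F$ does not depend on the target, so neither does $V-V(z_c)$ in $O$. At points of differentiability in $O$ we have $G^{\mathsf T}DV\neq0$, and $u^*=\nabla W_U(-G^{\mathsf T}DV)$ is unique. The assertion about the feedback law follows as in Section~\ref{sec:poly}. This proves Theorem~\ref{thm:open}. \qed

\section{Conclusion}\label{sec:concl}

In this paper we have shown that a terminal manifold of co-dimension one does not ensure a piecewise smooth solution of an optimal control problem. Two examples were given. In each there is an open region that no construction by smooth pieces and singular surfaces can cover, even if countably many pieces are allowed. The singular set in that region is the same for a point target and for small balls and cubes. Lemma~\ref{lem:point} shows why in the second example: the optimal trajectories gather at a single point before they arrive at the target, so the problem contains a point target that the designer did not specify.

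The two examples have different limitations. The first has polynomial data and a pure minimum-time cost, but we do not claim that it survives perturbation. The second survives perturbation, but its running cost is a norm and so is not smooth along a line. We have not decided whether generic minimum-time problems with smooth data have a Value Function that is smooth on an open dense set. Nor have we treated single-input plants or tried to minimize the dimension.

\section*{Data Availability}
No data were generated or analyzed in this work.

\end{document}
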